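\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cen}{\mathsf{c}}
\newcommand{\risk}{\mathfrak{R}}
\DeclareMathOperator{\dist}{dist}

\title{On the multiplication of intrinsic dimension by adversarial attacks\\ and optimal convergence of adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates for smooth models are governed by the intrinsic dimension $d$ of the data. We ask which dimension governs them when the model must withstand an ideal adversarial attack, which evaluates it away from the data. The answer depends on the number $k$ of classes. For the cross-entropy loss and H\"older models of smoothness $\omega\ge1$, the ratio $d/\omega$ in the worst-case minimax rate becomes $\min\{d,d_{\rm eff}/\omega\}$. Under $\ell_\infty$ attacks $d_{\rm eff}=kd/2$. Under $\ell_p$ attacks with $1<p<\infty$, it equals $2d$ for two classes and lies between $kd$ and $kd+k-1$ in general. In particular, against Euclidean attacks $k$ derivatives give no better exponent than one. The upper bounds need no regularity of the attack and no knowledge of the support. The lower bounds hold for every estimator, and the factor $k$ already occurs on manifolds of bounded curvature.
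\end{abstract}

\section{Introduction}

A standard explanation for the success of neural networks in high dimension is that data occupy a small part of the input space. If inputs in $\R^D$ lie on a set of dimension $d$, a network can learn a function of smoothness $\omega$ at essentially the rate $n^{-2/(2+d/\omega)}$, whose exponent does not involve $D$ \cite{NI}. The reason is that the values of the model away from the data do not affect its risk.

This reason fails under attack. Networks are sensitive to small input perturbations \cite{Sz}, and adversarial training \cite{Ma} responds by charging the model its worst loss on a ball around each input. These balls have full dimension, however thin the data may be. Haldar and Song \cite{HS} study adversarial training as a game between two networks. They obtain rates $n^{-2/(2+r)}$, where $r$ is any number above the ratios of Minkowski dimension to smoothness for the model and for the attack. Their theorem assumes that the ideal attack is piece-wise H\"older, and that differences of adversarial losses are controlled by differences of models on a low-dimensional support. This leaves a basic question. \emph{If we know only that the data have dimension $d$, which dimension governs robust learning?}

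Other nonparametric results work in the ambient dimension. Liu et al.\ \cite{LJWH} bound the excess adversarial risk over a H\"older class by about $n^{-\omega/(2D+3\omega)}$. Zhang, Peng and Yang \cite{ZPY} find minimax rates relative to the clean Bayes risk for inputs with a density. The effect of low-dimensional structure on vulnerability has been studied geometrically \cite{KH} and in parametric models \cite{DHHR,JM}. Closest to our method is the description of optimal robust classifiers through intersections of attack balls. It appears as a conflict graph or hypergraph in \cite{BCSM,Dai}, and as a generalized barycenter problem in \cite{GJK,GG}. We borrow this description, and measure the dimension of a set that meets all such intersections.

We use the same notion of dimension as \cite{NI,HS}.

\begin{definition}[Minkowski dimension]
Let $\cN(h,M)$ be the least number of sup-norm balls of radius $h$ that cover $M$. The Minkowski dimension of a bounded set $M$ is $\dim M=\limsup_{h\to0}\log\cN(h,M)/\log(1/h)$.
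\end{definition}

\subsection{Contribution}
We first construct a \emph{conflict set}, on which all competition between the classes can be settled, and bound its dimension (Theorem \ref{thm:conflict}). We then show that it suffices to learn a smooth model near this set, which gives a rate whose exponent is free of $D$ (Theorem \ref{thm:upper}). Finally, we prove that no estimator avoids the multiplication of $d$ by $k$, or by $k/2$ for $\ell_\infty$ attacks (Theorems \ref{thm:lower} and \ref{thm:manifold}). The upper and lower exponents agree for two classes, for $\ell_\infty$ attacks, and whenever $\omega\le k$. In the remaining case the effective dimension is determined up to an additive $k-1$.

\subsection{Problem definition / Notation}
Let $\X=[0,1]^D$ and $\Y=\{1,\dots,k\}$ with $k\ge2$. Fix $1<p\le\infty$, an attack strength $0<\delta\le1/4$, and a smoothness $\omega\ge1$. Both $\|\cdot\|$ and $\dist$ refer to the $\ell_p$ norm, $|\cdot|$ is the Euclidean norm, and $B(x)=\{z\in\R^D:\|z-x\|\le\delta\}$.

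A model is a continuous map $f:\R^D\to\R^k$. Its class probabilities are $\pi^f_y=e^{f_y}/\sum_{y'}e^{f_{y'}}$. Let $\cC$ be the class of models whose components have $\omega$-H\"older norm at most $1$ (Definition \ref{def:holder}). Positive constants $c,C$ may depend on the fixed parameters, including $D$, but never on the sample size or on the scales in a construction. We write $a\asymp b$ when $ca\le b\le Ca$.

\subsubsection*{Adversarial Training}
The cross-entropy of $f$ under the ideal point-wise attack is
\[
R_P(f)=\E_{(x,y)\sim P}\max_{z\in B(x)}\bigl(-\log\pi^f_y(z)\bigr).
\]

\begin{definition}[Minimax excess adversarial risk]
For an estimator $\widehat f_n$ based on $n$ independent observations from $P$, and a compact set $M\subset\X$, let
\[
\mathcal E_P(\widehat f_n)=\E R_P(\widehat f_n)-\inf_{f\in\cC}R_P(f),\qquad
\risk_n(M)=\inf_{\widehat f_n}\ \sup_{P:\,P(M\times\Y)=1}\mathcal E_P(\widehat f_n).
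\]
\end{definition}

As with the network estimators of \cite{HS}, $\widehat f_n$ need not belong to $\cC$. We state rates on the scale
\[
\psi_n(\rho)=\max\{n^{-2/(2+\rho)},\,n^{-1/\rho}\},
\]
which is familiar from agnostic learning with metric entropy $\epsilon^{-\rho}$ \cite{RST}. The first term is the larger when $\rho<2$. For $d>0$ put
\begin{equation}\label{eq:m}
m=\begin{cases}k,&p<\infty,\\ k/2,&p=\infty,\end{cases}\qquad\qquad
d^+=\begin{cases}md,&k=2\text{ or }p=\infty,\\ kd+k-1,&\text{otherwise.}\end{cases}
\end{equation}

\section{Conflicts between attacks}

Inputs $x^1,\dots,x^k$, one from each class, are in \emph{conflict} if their balls have a common point. The attacker can send all of them to that point, where the class probabilities must sum to one. We first look at where such points lie in two simple cases.

\subsection{Euclidean balls and cubes}\label{sec:example}
\subsubsection*{Euclidean attacks}
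Let $a,b$ be unit vectors in $\R^{d+1}$, let $t>0$ be small, and put $\varrho=\delta/(\sqrt2(1-t))$. Up to a translation, consider the inputs
\[
x^1(a,b)=\varrho\bigl((2-t)a,\ tb\bigr),\qquad x^2(a,b)=\varrho\bigl(ta,\ (2-t)b\bigr).
\]
Each class lies within $O(t)$ of a $d$-dimensional sphere, and
\[
|x^1(a,b)-x^2(a',b')|^2=4\delta^2+\varrho^2t(2-t)\bigl(|a-a'|^2+|b-b'|^2\bigr).
\]
So each input conflicts with exactly one input of the other class, and the two balls touch only at $\varrho(a,b)$. These contact points fill a set of dimension $2d$. The attack magnifies the parameter $b$, which is barely visible in $x^1$, to a scale at which a smooth model can depend on it.

\subsubsection*{$\ell_\infty$ attacks}
If two equal axis-parallel cubes meet, one contains a vertex of the other, so nothing is magnified. Three cubes, however, can meet in a single point that is a vertex of none, because different pairs can pin down different coordinates. Each coordinate of that point is still determined by either of two inputs. This double covering is the source of the factor $k/2$.

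\subsection{The conflict set}
The \emph{simplest point} of a compact interval $I$ of positive length is $\min(I\cap2^{-t}\Z)$, where $t\ge0$ is the least integer for which this set is nonempty. The simplest point of $\{a\}$ is $a$.

\begin{definition}[Conflict set]
For $E\subset\X$, the set $S(E)$ consists of the following centers of all tuples $x^1,\dots,x^k\in E$, with repetitions allowed.
\begin{itemize}
\item If $p<\infty$ and $k=2$: the midpoint.
\item If $p<\infty$ and $k\ge3$: the minimizers $\cen_\mu$ of $\sum_y\mu_y\|z-x^y\|^p$, for all $\mu\in[0,1]^k$ with $\max_y\mu_y=1$.
\item If $p=\infty$: the point whose $j$th coordinate is the simplest point of the interval $I_j$ with endpoints $\max_yx^y_j-\delta$ and $\min_yx^y_j+\delta$, taken in either order.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:conflict}
\begin{enumerate}
\item[(i)] Let $E\subset\X$ be finite and nonempty. If $x^1,\dots,x^k\in\X$ are in conflict, then some $z\in\bigcap_yB(x^y)$ satisfies $\dist(z,S(E))\le C\max_y\dist(x^y,E)$.
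\item[(ii)] If $M\subset\X$ and $\dim M\le d$, then $\dim S(M)\le d^+$.
\end{enumerate}
\end{theorem}

Part (i) will allow us to build the conflict set from a sample. All proofs are in Appendix \ref{app:proofs}.

\section{H\"older models and their approximation near the conflict set}

Let $\Pi$ be the convex hull of $\{\pi^f:f\in\cC\}$. For a closed dyadic cube $Q$ of side $h_Q\le1$, let $T_Q$ denote the Taylor polynomial of degree $\lceil\omega\rceil-1$ at its center. The members of $\Pi$ have uniformly bounded H\"older norms. Hence there are constants $c_0,L>0$ such that every component of every $\pi\in\Pi$ is at least $c_0$, is $L$-Lipschitz, and satisfies $|\pi_y-T_Q\pi_y|\le Lh_Q^\omega$ on each such $Q$.

We replace the robust probability $\min_{B(x)}\pi_y$ by an upper bound that uses fine information about $\pi$ only near the conflict set.

\begin{definition}[Optimistic score]
Given a finite nonempty $E\subset\X$, call $Q$ \emph{active} if $\dist(Q,S(E))\le h_Q$. Define
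\begin{equation}\label{eq:score}
q_\pi(x,y)=\min\Bigl\{1,\ \inf_{Q\text{ active}}\ \min_{z\in Q}\bigl[T_Q\pi_y(z)+Lh_Q^\omega+L\dist(z,B(x))\bigr]\Bigr\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:score}
The scores have the following properties, with constants independent of $E$ and $\pi$.
\begin{enumerate}
\item[(i)] $q_\pi$ is concave in $\pi$ and $L$-Lipschitz in $x$, and $c_0\le\min_{B(x)}\pi_y\le q_\pi(x,y)\le1$.
\item[(ii)] There is a constant $C_1$ such that $\widetilde q_\pi(x,y)=q_\pi(x,y)-C_1\dist(x,E)^\omega$ satisfies
\[
\sum_{y\in Y}\widetilde q_\pi(x^y,y)\le1\qquad\text{whenever }Y\subset\Y,\ x^y\in\X\text{ and }\bigcap_{y\in Y}B(x^y)\ne\emptyset .
\]
\item[(iii)] Suppose $E\subset M$, $\dim M\le d$ and $\rho>\min\{d,d^+/\omega\}$. Then, in the supremum norm on $M\times\Y$, $\log\cN(\epsilon,\{q_\pi:\pi\in\Pi\})\le C\epsilon^{-\rho}$ for $0<\epsilon\le1$.
\end{enumerate}
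\end{lemma}

The model $\pi$ itself may fail to deliver its optimistic score. By (ii), a different model can deliver nearly all of it.

\section{Convergence of Adversarial training}

The estimator has three steps, and depends only on $k,p,\delta,\omega,D$.
\begin{enumerate}
\item Let $E$ consist of the first $\lfloor n/2\rfloor$ inputs.
\item Choose $\widehat\pi\in\Pi$ minimizing, up to $1/n$, the average of $-\log q_\pi(x_i,y_i)$ over the remaining observations.
\item For an integer $A\ge1$ put
\[
u^A_y(z)=\max\Bigl\{0,\ \max_{x\in\X}\bigl[\widetilde q_{\widehat\pi}(x,y)-A\dist(z,B(x))\bigr]\Bigr\}.
\]
Take the least $A$ for which $\sum_yu^A_y\le1+1/n$ everywhere. Output $(\widehat f_n)_y=\log(u_y^A+1/n)$.
\end{enumerate}
By universal approximation \cite{LLPS}, the output can be replaced by a ReLU network at a cost of $1/n$ in risk.

\subsubsection*{Convergence rate}
With $m$ and $d^+$ as in \eqref{eq:m}, let
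\[
\rho_-=\min\{d,\ md/\omega\},\qquad \rho_+=\min\{d,\ d^+/\omega\}.
\]

\begin{theorem}[Adversarial training rates]\label{thm:upper}
Let $D$ be arbitrary, let $M\subset\X$ be compact with $\dim M\le d$, and let $\rho>\rho_+$. For every distribution $P$ on $M\times\Y$ and all $n\ge3$,
\[
\mathcal E_P(\widehat f_n)\le C\psi_n(\rho).
\]
The constant is independent of $P$, and depends on $M$ only through a bound on its covering numbers.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d>0$ and $0<\rho<\rho_-$. For every sufficiently large $D$ there is a compact $M\subset\X$ with $\dim M\le d$ such that
\[
\risk_n(M)\ge c\,\psi_n(\rho)\qquad\text{for all large }n.
\]
If $\rho\le2$, this holds even for distributions whose adversarial risk is minimized, among all models, by a member of $\cC$.
\end{theorem}

Table \ref{tab:rates} summarizes the two theorems.

\begin{table}[h]
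\centering
\begin{tabular}{lll}
\toprule
Attack & Case & Exponent\\
\midrule
$\ell_\infty$ & all $k$ and $\omega$ & $\min\{d,\ kd/(2\omega)\}$\\
$\ell_p$, $1<p<\infty$ & $\omega\le k$ & $d$\\
$\ell_p$, $1<p<\infty$ & $\omega>k=2$ & $2d/\omega$\\
$\ell_p$, $1<p<\infty$ & $\omega>k\ge3$ & between $kd/\omega$ and $\min\{d,\ (kd+k-1)/\omega\}$\\
\bottomrule
\end{tabular}
\caption{The infimum of all $\rho$ such that $\risk_n(M)\le C_M\psi_n(\rho)$ for every $D$ and every $M$ with $\dim M\le d$.}
\label{tab:rates}
\end{table}

The set in Theorem \ref{thm:lower} is irregular. For smoother models the factor $k$ also appears on regular supports, in a small ambient dimension.

\begin{theorem}[Manifolds]\label{thm:manifold}
Let $1<p<\infty$, let $d,r\ge1$ be integers, and suppose $\omega\ge kr+2$ and $D\ge2kd$. For every large $n$ there is a set $M_n\subset\X$ with
\[
\risk_n(M_n)\ge c\,n^{-2\omega/(2\omega+kd)} .
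\]
It is a union of $k$ graphs of maps with $C^r$ norm at most $C$, each defined on a $d$-dimensional cube of side at least $c$.
\end{theorem}

\begin{remark}[Clean training]
When $\delta=0$, the choice $S(E)=E$ satisfies Theorem \ref{thm:conflict} with $d^+=d$. The proof of Theorem \ref{thm:upper} then gives $\psi_n(\rho)$ for every $\rho>d/\omega$, on the same sets $M$. The slowdown is therefore caused by the attack, and it occurs for every fixed $\delta>0$ in our range.
\end{remark}

\begin{remark}[Ordinary adversarial training]
The true robust probability $\min_{B(x)}\pi_y$ is also concave in $\pi$ and Lipschitz in $x$. Using it in place of $q_\pi$ in the same proof shows that minimizing the empirical adversarial risk over $\Pi$ attains $\psi_n(\rho)$ for every $\rho>d$. So ordinary adversarial training has the optimal exponent when $\omega\le m$.
\end{remark}

\section{Discussion and conclusion}

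\subsubsection*{Improper learning}
Step 3 leaves the class $\cC$. That robust learning can benefit from leaving the model class was shown by Montasser, Hanneke and Srebro \cite{MHS}. We do not know whether this is necessary here when $\omega>m$. We make no claim about running time or about the size of the final network.

\subsubsection*{Remaining cases}
The additive gap in the last row of Table \ref{tab:rates} is not closed. It comes from the weights $\mu$ in the conflict set. Our lower bounds are also worst-case statements: $D$ must be large in Theorem \ref{thm:lower}, and the manifolds of Theorem \ref{thm:manifold} vary with $n$. A particular support may allow a faster rate.

\subsubsection*{Conclusion}
An attack evaluates a model on a set of full dimension, yet the exponent of robust learning is bounded independently of the ambient dimension. What has to be learned is the behavior of the model where attacks from different classes meet. For $1<p<\infty$ each class can contribute its own $d$ coordinates to a meeting point. For $p=\infty$ every coordinate is shared by two classes, which halves the count.

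\appendix
\section{Additional definitions}

\begin{definition}[H\"older norm]\label{def:holder}
Let $l=\lceil\omega\rceil-1$. The $\omega$-H\"older norm of $g$ is
\[
\max_{|\alpha|\le l}\sup_z|\partial^\alpha g(z)|+\max_{|\alpha|=l}\sup_{z\ne z'}\frac{|\partial^\alpha g(z)-\partial^\alpha g(z')|}{|z-z'|^{\omega-l}} .
\]
The suprema are over $\R^D$ unless another domain is named.
\end{definition}

The lower bounds rest on the following objects. Throughout, $v=(1,-1,0,\dots,0)\in\R^k$.

\begin{definition}[Configuration]\label{def:config}
An \emph{$\epsilon$-configuration} in $M$, indexed by a finite set $\Omega$, consists of inputs $x^y_w\in M$, sites $z_w\in\bigcap_yB(x_w^y)$, and a model $f_\xi\in\cC$ for each $\xi\in\{\pm1\}^\Omega$, such that
\[
k\pi_y^{f_\xi}\ge1+\epsilon v_y\xi_w\quad\text{on }B(x_w^y),\qquad\text{for all }w\in\Omega,\ y\in\Y .
\]
Suppose $\Omega=\Omega_0\times G^k$, where $G$ is an abelian group of even order. A \emph{$y$-line} is obtained from an index by varying only its $y$th $G$-component. For $K\ge1$, the configuration is \emph{$K$-guarded} if there are points $\bar x_w^y\in M$ such that
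\begin{itemize}
\item $B(\bar x_w^y)$ contains $z_{w'}$ for every $w'$ on the $y$-line through $w$, and
\item $k\pi_y^{f_\xi}\ge1-K\epsilon$ on $B(\bar x_w^y)$ for every $\xi$.
\end{itemize}
\end{definition}

Guards are needed only when $\rho>2$. They stop an estimator outside $\cC$ from gaining by memorizing the sample.

\section{Supporting results}

\begin{lemma}[Shearer's inequality \cite{CGFS}]\label{lem:shearer}
Let $Z\subset\R^D$ be finite. Suppose that every index in $\{1,\dots,D\}$ belongs to at least two of the sets $A_1,\dots,A_k$. Then $|Z|^2\le\prod_y|Z_{A_y}|$, where $Z_A$ is the projection of $Z$ on the coordinates in $A$.
\end{lemma}

The next bound is standard, and we include a short proof. Here $P_n$ is the empirical measure.

\begin{lemma}\label{lem:erm}
Let $\rho\ne2$, and let $\mathcal G$ be a class of functions bounded by $A$. Suppose that $Pg^2\le A(Pg+2/n)$ on $\mathcal G$ and that $\log\cN(\epsilon,\mathcal G)\le A\epsilon^{-\rho}$ for $\epsilon\le1$. Then $\E\sup_{g\in\mathcal G}(Pg-2P_ng)\le C_{A,\rho}\,\psi_n(\rho)$.
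\end{lemma}

\begin{lemma}\label{lem:stat}
Suppose that $M$ contains an $\epsilon$-configuration with $\epsilon\le1/3$.
\begin{enumerate}
\item[(i)] If $|\Omega|\ge6n\epsilon^2$, then $\risk_n(M)\ge\epsilon^2/(8k^2)$. For each distribution used, a member of $\cC$ is optimal among all models.
\item[(ii)] If the configuration is $K$-guarded, $K\epsilon\le1/2$ and $|\Omega_0|\ge n$, then
\[
\risk_n(M)\ge\frac{\epsilon}{2k}-\Bigl(\frac n{|\Omega_0|}\Bigr)^{|G|/(8kK)}\log k .
\]
\end{enumerate}
\end{lemma}

We build configurations from blocks of coordinates, imitating Section \ref{sec:example}. Each block carries one parameter $s$. Let $\nu=k/m$, so $\nu=1$ for $p<\infty$ and $\nu=2$ for $p=\infty$. In each block, $\nu$ of the labels are called \emph{owners}. The owners and the site see $s$ at a scale $\sigma$. The other labels see it at a smaller scale $\tau$.

For $p<\infty$ a block is $\R^2$. Fix $b>0$ and let $\Lambda=(k-1)^{1/(p-1)}$. Put $\chi_y(\zeta)=\|\zeta\|^p-2(\Lambda b)^p$ for the owner and $\chi_y(\zeta)=\|\zeta\|^p-2b^p$ for the other labels. For $p=\infty$ a block is $\R^6$, and every $\chi_y$ equals $0$ on $[-\delta,\delta]^6$ and $+\infty$ outside.

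\begin{lemma}[One block]\label{lem:block}
Let $\omega\ge m$. There is $\sigma_0\in(0,1]$ such that, whenever $0<2\tau\le\sigma\le\sigma_0$, the block contains curves $u(s),a^y(s)$, $s\in[0,1]$, and carries functions $H_y$ with the following properties.
\begin{enumerate}
\item[(i)] $\sum_yH_y=0$ and $H_y(u(s))=0$. On the cube of radius $2$ about the origin, $H_y$ has H\"older norm at most $C$.
\item[(ii)] $|u(s)|\le C\sigma$ and $|u(s)-u(s')|\ge\sigma|s-s'|/2$.
\item[(iii)] $a^y$ is $C\sigma$-Lipschitz if $y$ is an owner, and $C\tau$-Lipschitz otherwise.
\item[(iv)] $\chi_y(u(s)-a^y(s))=0$, and for all $\zeta$,
\[
H_y(\zeta)\le\chi_y(\zeta-a^y(s))-c\,\tau\sigma^{\omega-1}\min\{1,\ |\zeta-u(s)|^2/\sigma^2\}.
\]
\end{enumerate}
\end{lemma}

Now translate $\X$ to $[-1/2,1/2]^D$, and take a fixed number of blocks $j$ with scales $\sigma_j,\tau_j$. Let every label own the same number of blocks. For $p<\infty$ we can then choose $b$ so that $\sum_j\chi_{y,j}(z_j)=\|z\|^p-\delta^p$ for every $y$. For all $p$, therefore,
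\begin{equation}\label{eq:ball}
z\in B(x)\iff\sum_j\chi_{y,j}(z_j-x_j)\le0 .
\end{equation}
A parameter vector $w=(w_j)$ defines $z_w=(u_j(w_j))_j$ and $x_w^y=(a^y_j(w_j))_j$. By (iv), $z_w\in B(x_w^y)$. We decrease $\sigma_0$ so that $\|z_w\|\le\delta/2$. Then $\|x_w^y\|\le3\delta/2$, and so $x_w^y\in\X$. Any unused coordinates of $\R^D$ are set to zero and ignored by the models.

\begin{lemma}[Assembling blocks]\label{lem:assembly}
Let $N_j\ge1$, and let $\Omega$ be a set of parameter vectors, any two of which differ by at least $1/N_j$ in some coordinate $j$. Then the points above form an $\epsilon$-configuration whenever
\[
0<\epsilon\le c_1\epsilon_0,\qquad \epsilon_0=\min_j\min\bigl\{\tau_j\sigma_j^{\omega-1}N_j^{-2},\ (\sigma_j/N_j)^\omega\bigr\}.
\]
The constant $c_1$ is independent of the $\sigma_j,\tau_j,N_j$. The same holds, with another $c_1$, if the radius $1$ in the definition of $\cC$ is replaced by any positive number.
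\end{lemma}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:conflict}]
For (i), let $\widehat x^y$ be a point of $E$ nearest to $x^y$, and put $\Delta=\max_y\|x^y-\widehat x^y\|$. For (ii), fix $d'>d$, so that $M$ meets at most $Ch^{-d'}$ cubes of the grid of side $h\le1/2$.

\textbf{Finite $p$ and $k=2$.} If two balls meet, the midpoint of their centers lies in both. The midpoint is a Lipschitz function of the pair, and both claims follow.

\textbf{Finite $p$ and $k\ge3$.} Let $\varphi(t)=|t|^{p-1}\operatorname{sign}t$. The $j$th coordinate of $\cen_\mu$ is the unique zero of the increasing function
\[
\Phi(t)=\sum_y\mu_y\varphi(t-x_j^y),
\]
and it lies in $[0,1]$. This zero is nondecreasing in each $x_j^y$ and commutes with common translations. So $\cen_\mu$ is $1$-Lipschitz in the tuple, for the sup norm.

If the tuple is in conflict, a minimizer $z$ of $\max_y\|z-x^y\|^p$ lies in every ball. At $z$, a convex combination of the gradients of these $k$ convex functions vanishes. Hence $z=\cen_\mu(x^1,\dots,x^k)$ for some $\mu$, and $z$ is within $C\Delta$ of $\cen_\mu(\widehat x^1,\dots,\widehat x^k)\in S(E)$. This proves (i).

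For (ii) we discretize $\mu$ in two steps. First replace each $\mu_y$ by $\max\{\mu_y,h^p\}$. This changes $\Phi$ by at most $kh^p$ on $[0,1]$. Since one weight equals $1$, we have $\Phi(t+s)-\Phi(t)\ge cs^{\max\{1,p-1\}}\ge cs^p$ for $0\le t\le t+s\le1$. So the zero moves by at most $Ch$.

Next round each weight up to a power of $(1+h)^{-1}$. Before this rounding, write $\Phi=\Phi_+-\Phi_-$ with $\Phi_+(t)=\sum_y\mu_y(t-x_j^y)_+^{p-1}$, and let $t$ be the zero. For $s>0$ we have $(t+s-x_j^y)_+\ge(1+s)(t-x_j^y)_+$. So the rounded function at $t+s$ is at least
\[
(1+s)^{p-1}\Phi_+(t)-(1+h)\Phi_-(t),
\]
which is nonnegative for $s=Ch$. The argument at $t-s$ is symmetric, so the zero again moves by at most $Ch$.

There are at most $C(h^{-1}\log(1/h))^{k-1}$ rounded weight vectors, and $Ch^{-kd'}$ tuples of grid cubes. Each choice of both determines the center to within $Ch$. This proves (ii).

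\textbf{The case $p=\infty$.} For a tuple in conflict, $\bigcap_yB(x^y)=\prod_jI_j$. The corresponding intervals for $(\widehat x^y)$ have both endpoints within $\Delta$ of $I_j$, so all their points are within $\Delta$ of $I_j$. This proves (i).

For (ii) let $h=2^{-t}$. The \emph{type} of a tuple records the following for each $j$:
\begin{itemize}
\item distinct labels $y_j^+,y_j^-$ at which $x_j^y$ is largest and smallest;
\item the least $t_j\in\{0,\dots,t\}$ such that $I_j$ has length at least $2^{-t_j}$, with $t_j=t$ if there is none.
\end{itemize}
There are at most $(k^2(t+1))^D$ types. Fix one, and let $Z$ be the set of centers of tuples of this type, rounded down to $h\Z^D$.

The interval $I_j$ has length at most $2^{1-t_j}$. By the definition of the simplest point, the $j$th coordinate of the rounded center belongs to $2^{-t_j}\Z$. It lies within $3\cdot2^{-t_j}$ of $x_j^{y_j^+}-\delta$, and also of $x_j^{y_j^-}+\delta$. Put $A_y=\{j:y\in\{y_j^+,y_j^-\}\}$. The grid cube containing $x^y$ then leaves at most $8$ values for each coordinate in $A_y$, so $|Z_{A_y}|\le Ch^{-d'}$. Every $j$ belongs to two of the sets $A_y$, and Lemma \ref{lem:shearer} gives $|Z|\le Ch^{-kd'/2}$. Summing over types proves (ii).
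\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
On every cube $Q$,
\begin{equation}\label{eq:taylor}
\pi_y\le T_Q\pi_y+Lh_Q^\omega\le\pi_y+2Lh_Q^\omega .
\end{equation}

(i) Each bracket in \eqref{eq:score} is affine in $\pi$ and $L$-Lipschitz in $x$. By \eqref{eq:taylor}, it is at least $\pi_y(z)+L\dist(z,B(x))\ge\min_{B(x)}\pi_y$.

(ii) Let $z\in B(x)$ and $r=\dist(z,S(E))$. If $0<r\le1$, a dyadic cube containing $z$ with $r\le h_Q<2r$ is active. By \eqref{eq:taylor},
\[
q_\pi(x,y)\le\pi_y(z)+Cr^\omega .
\]
This also holds for $r=0$, by letting $h_Q\to0$, and for $r>1$, because $q_\pi\le1$. Given a nonempty family $(x^y)_{y\in Y}$ as in the statement, repeat one of its points to obtain a $k$-tuple, and take $z$ from Theorem \ref{thm:conflict}(i). Since $\sum_y\pi_y(z)=1$,
\[
\sum_{y\in Y}q_\pi(x^y,y)\le1+C_1\max_{y\in Y}\dist(x^y,E)^\omega ,
\]
which implies (ii).

(iii) Let $d'>d$. The scores are bounded and $L$-Lipschitz. Rounding their values on a net of $M$ gives the entropy bound $C\epsilon^{-d'}\log(2/\epsilon)$.

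For a second bound we count Taylor coefficients, as in \cite{KT}. Let $d''>d^+$, and take the largest dyadic $h\le1$ with $4Lh^\omega\le\epsilon$. An active cube of side less than $h$ is contained in an active cube of side $h$. By \eqref{eq:taylor}, restricting \eqref{eq:score} to $h_Q\ge h$ therefore changes $q_\pi$ by at most $\epsilon/2$. Since $S(E)\subset S(M)$, Theorem \ref{thm:conflict}(ii) shows that at most $Ch^{-d''}$ active cubes remain. The restricted score is a $C$-Lipschitz function of their bounded Taylor coefficients, for the sup norm. Rounding these coefficients gives the entropy bound $C\epsilon^{-d''/\omega}\log(2/\epsilon)$. For suitable $d',d''$, one of the two bounds is at most $C\epsilon^{-\rho}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:erm}]
Let $\epsilon_n=n^{-1/(2+\rho)}$, and assign to each $g$ a nearest element $g_0$ of a minimal $\epsilon_n$-net. By Bernstein's inequality and a union bound,
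\[
Z_1=\max_{g_0}\Bigl[(P-P_n)g_0-\frac{Pg_0^2}{4A}\Bigr]
\quad\text{satisfies}\quad \E Z_1\le C\epsilon_n^{-\rho}/n=C\epsilon_n^2 .
\]
The differences $g-g_0$ are bounded by $\epsilon_n$ and have entropy at most $Cu^{-\rho}$ at scales $u\le\epsilon_n$. Let $Z_2=\sup_g|(P-P_n)(g-g_0)|$. Symmetrization and Dudley's entropy bound \cite[Chapters 4 and 5]{Wa} give
\[
\E Z_2\le C\inf_{0\le a\le\epsilon_n}\Bigl\{a+n^{-1/2}\int_a^{2\epsilon_n}u^{-\rho/2}\,du\Bigr\}\le C\psi_n(\rho).
\]
Here we take $a=0$ if $\rho<2$, and $a=n^{-1/\rho}$ if $\rho>2$. Finally $Pg_0^2\le2A(Pg+2/n)+2\epsilon_n^2$, so $Pg-P_ng\le\frac12Pg+C\epsilon_n^2+Z_1+Z_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Decreasing $\rho$ if necessary, assume $\rho\ne2$.

\textbf{Learning the score.} Condition on $E$ and put $g_\pi=-\log q_\pi$. The scores depend continuously on $\pi$ in the $C^{\lceil\omega\rceil-1}$ norm on a fixed cube, so $\widehat\pi$ can be chosen measurably from a countable dense family. Let $\pi^*$ minimize $Pg_\pi$ over $\Pi$ up to $1/n$. By Lemma \ref{lem:score}(i), $Pg_{\pi^*}\le\inf_{\cC}R_P+1/n$.

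Concavity of the score and strong convexity of $-\log$ on $(0,1]$ give
\[
g_{(\pi+\pi^*)/2}\le\tfrac12(g_\pi+g_{\pi^*})-\tfrac18(q_\pi-q_{\pi^*})^2 .
\]
Since $\Pi$ is convex, $P(q_\pi-q_{\pi^*})^2\le4P(g_\pi-g_{\pi^*})+8/n$. The logarithm is Lipschitz on $[c_0,1]$. With Lemma \ref{lem:score}(iii), this shows that Lemma \ref{lem:erm} applies to $\{g_\pi-g_{\pi^*}\}$ and the second half of the sample. Hence
\begin{equation}\label{eq:learn}
\E Pg_{\widehat\pi}\le\inf_{\cC}R_P+C\psi_n(\rho).
\end{equation}

\textbf{Delivering the score.} Suppose that no $A$ works in Step 3. Then along a sequence $A\to\infty$ there are a fixed nonempty $Y\subset\Y$, points $z_A$, and points $x_A^y\in\X$ with
\[
\sum_{y\in Y}\bigl[\widetilde q_{\widehat\pi}(x_A^y,y)-A\dist(z_A,B(x_A^y))\bigr]>1+1/n .
\]
The distances are at most $k/A$. A convergent subsequence therefore contradicts Lemma \ref{lem:score}(ii). So $\widehat f_n$ is well defined, and it is continuous.

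For $z\in B(x)$, the construction gives
\[
\pi_y^{\widehat f_n}(z)\ge\frac{\widetilde q_{\widehat\pi}(x,y)_++1/n}{1+(k+1)/n}.
\]
Write $\Delta(x)=\dist(x,E)$. Considering separately the cases $C_1\Delta(x)^\omega\le c_0/2$ and $C_1\Delta(x)^\omega>c_0/2$, we get
\begin{equation}\label{eq:deliver}
\max_{z\in B(x)}\bigl(-\log\pi_y^{\widehat f_n}(z)\bigr)\le g_{\widehat\pi}(x,y)+C\Delta(x)^\omega\log n+\frac{k+1}n .
\end{equation}

\textbf{Distance to the sample.} Since $\rho_+\ge d/\omega$, we can choose $d<d'<\omega\rho$. For $h\le D$, partition $M$ into at most $Ch^{-d'}$ cells of diameter at most $h$. A cell of mass $\mu$ contains a fresh input and misses $E$ with probability $\mu(1-\mu)^{\lfloor n/2\rfloor}\le C/n$. Therefore
\[
\E\Delta(x)^\omega\le\int_0^D\omega h^{\omega-1}\min\{1,Ch^{-d'}/n\}\,dh\le C\bigl(n^{-\omega/d'}+n^{-1}\log n\bigr).
\]
After multiplication by $\log n$, this is still at most $C\psi_n(\rho)$. Combining \eqref{eq:learn} and \eqref{eq:deliver} completes the proof.
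\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stat}]
In both parts we reveal the index $w$ of each observation, which can only help the estimator.

(i) Let $p_\pm(y)=(1\pm\epsilon v_y)/k$. Under $P_\xi$, draw $w$ uniformly, draw $y$ from $p_{\xi_w}$, and output $(x_w^y,y)$. The attacker may move this input to $z_w$. So every model $f$ satisfies
\[
R_{P_\xi}(f)-R_{P_\xi}(f_\xi)\ge\frac1{|\Omega|}\sum_w{\rm KL}\bigl(p_{\xi_w}\,\|\,\pi^f(z_w)\bigr)\ge0 .
\]
In particular $f_\xi$ is optimal among all models.

We now follow Assouad's method \cite{Ts}. Draw $\xi$ uniformly, and estimate $\xi_w$ by the sign of $\pi_1^{\widehat f_n}(z_w)-1/k$. If this sign is wrong, Pinsker's inequality makes the $w$th divergence at least $\epsilon^2/(2k^2)$. Two sample laws that differ only in $\xi_w$ have divergence
\[
\frac n{|\Omega|}\cdot\frac{2\epsilon}k\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}{|\Omega|}\le\frac12 .
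\]
Their total variation distance is thus at most $1/2$. Each sign is wrong with probability at least $1/4$, and (i) follows.

(ii) Let $e\in G$ have order two. Draw uniform signs $\xi(w_0,g)$, for $w_0\in\Omega_0$ and $g\in G$, that are independent apart from the constraint $\xi(w_0,g+e)=-\xi(w_0,g)$. For $w=(w_0,g_1,\dots,g_k)$ set $\xi_w=\xi(w_0,g_1+\dots+g_k)$. Put $\gamma=1/(4kK)$, and let $P_\xi$ give mass
\[
\frac{(1-\gamma)(1+v_y\xi_w)}{k|\Omega|}\ \text{ to }(x_w^y,y),\qquad\qquad\frac{\gamma}{k|\Omega|}\ \text{ to }(\bar x_w^y,y).
\]
By Definition \ref{def:config},
\begin{equation}\label{eq:comparator}
R_{P_\xi}(f_\xi)\le\log k-\frac{2(1-\gamma)}k\log(1+\epsilon)-\gamma\log(1-K\epsilon)\le\log k-\frac\epsilon{2k}.
\end{equation}

Reveal also the sign $\xi_w$ of every observed index. The indices are uniform and independent of $\xi$, and the undisclosed signs remain uniform. So the posterior mean of $\xi(w_0,g)$ is some $\bar\xi(w_0,g)\in\{0,\pm1\}$, and $\sum_g\bar\xi(w_0,g)=0$. Since $P_\xi$ is affine in $\xi$, the posterior expected risk of the estimator is $R_{P_{\bar\xi}}(\widehat f_n)$.

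Fix $w_0$ and let $V=|G|^{-1}\sum_g|\bar\xi(w_0,g)|$. Suppose that $V\le\gamma$. We show that the attacker can use the guards to equalize the classes at every site over $w_0$. For these indices define
\[
\mu_w=1+(1-\gamma)(|\bar\xi_w|-V),\qquad
\alpha_w^y=\mu_w-(1-\gamma)(1+v_y\bar\xi_w)\ge\gamma-V\ge0 .
\]
Along any line the sum $g_1+\dots+g_k$ takes each value once. So on every line $\mu_w$ has average $1$, and $\alpha_w^y$ has average $\gamma$.

Let $l_w^y=-\log\pi_y^{\widehat f_n}(z_w)$. Each guard $\bar x_w^y$ has adversarial loss at least the maximum of $l^y$ on its $y$-line. The guards of class $y$ on that line therefore contribute at least $(k|\Omega|)^{-1}\sum\alpha_w^yl_w^y$, with the sum taken over the line. The input $x_w^y$ has loss at least $l_w^y$, and $\sum_yl_w^y\ge k\log k$. So the total contribution of the indices over $w_0$ is at least
\[
\frac1{k|\Omega|}\sum_{w\text{ over }w_0}\mu_w\sum_yl_w^y\ge\frac{\log k}{|\Omega_0|}.
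\]

If $V>\gamma$, the contribution is still nonnegative. This event requires more than $\gamma|G|/2$ observations over $w_0$, so its probability is at most $(n/|\Omega_0|)^{\gamma|G|/2}$. Sum over $w_0$, take expectations, and subtract \eqref{eq:comparator}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
\textbf{Finite $p$.} Put $t=\tau/\sigma\le1/2$. For small $\alpha$, the curve
\[
\Gamma(\alpha)=\bigl(\alpha,\ (2b^p-(b+\alpha)^p)^{1/p}-b\bigr)
\]
is smooth, vanishes at $0$, and satisfies $\|b\one+\Gamma(\alpha)\|^p=2b^p$. Fix a smooth function $\ell\ge b/2$ on $\R$ with $0\le\ell'\le1$ and $\ell(r)=b+r$ for $|r|\le b/4$. Define
\[
\ell_t(r)=\ell((1-t)r),\qquad h(r)=p\int_0^r\ell_t^{\,p-1},\qquad H(\zeta)=h(\zeta_1)+h(\zeta_2),\qquad u(s)=\frac{\Gamma(\sigma s)}{1-t}.
\]
Then set
\begin{align*}
H_y&=H,& a^y(s)&=u(s)-(b\one+\Gamma(\sigma s))=tu(s)-b\one&&\text{for non-owners},\\
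H_y&=-(k-1)H,& a^y(s)&=u(s)+\Lambda(b\one+\Gamma(\sigma s))&&\text{for the owner}.
\end{align*}
For small $\sigma_0$ we have $\ell_t(u_i(s))=b+\Gamma_i(\sigma s)$, and
\[
H(u(s))=\frac{\|b\one+\Gamma(\sigma s)\|^p-2b^p}{1-t}=0 .
\]
Properties (i)--(iii) and the equality in (iv) follow.

We prove the inequality one coordinate at a time. Write $u_i,a_i$ for the coordinates of $u(s),a^y(s)$, and let $\varphi(r)=|r|^{p-1}\operatorname{sign}r$. For a non-owner,
\[
\frac{d}{dr}\bigl[h(r)-|r-a_i|^p\bigr]=p\bigl[\varphi(\ell_t(r))-\varphi(r-a_i)\bigr].
\]
For the owner,
\[
\frac{d}{dr}\bigl[-(k-1)h(r)-|r-a_i|^p\bigr]=p\bigl[\varphi(a_i-r)-\varphi(\Lambda\ell_t(r))\bigr].
\]
In both cases, the first argument of $\varphi$ minus the second vanishes at $r=u_i$ and has derivative at most $-t$. So the function being differentiated increases up to $u_i$ and decreases afterwards. For $|r-u_i|\le\sigma$ both arguments lie in $[b/2,2\Lambda b]$, where $\varphi'\ge c$. Hence the function lies below its maximum by at least $ct\min\{\sigma,|r-u_i|\}^2$, for every $r$. Now add the two coordinates. Since $\omega\ge k\ge2$, we have $t\sigma^2=\tau\sigma\ge\tau\sigma^{\omega-1}$, and (iv) follows.

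\textbf{The case $p=\infty$.} Take $\sigma_0\le\delta$, and write $\zeta=(\zeta',\zeta'')\in\R^3\times\R^3$. Let $\Gamma(s)$ be a unit-speed arc of the unit circle in the plane $\one^\perp\subset\R^3$, and put $u(s)=(\sigma\Gamma(s),\tau\Gamma(s))$. Let $\Theta:\R^3\to\R^3$ be smooth, compactly supported, and equal to the identity on the unit ball. With $\Psi(\eta)=2\eta/(1+|\eta|^2)$, define
\[
U(\zeta)=\sigma^\omega\,\Theta(\zeta''/\sigma)\cdot\Psi(\zeta'/\sigma)-\tau\sigma^{\omega-1}.
\]
By scaling, $U$ has bounded H\"older norm. Since $\omega\ge1$, its first partial derivatives are bounded by $A-1$ for a constant $A\ge1$. With $\eta=\zeta'/\sigma$,
\begin{equation}\label{eq:U}
U(\zeta',\tau\Gamma(s))=-\tau\sigma^{\omega-1}\frac{|\eta-\Gamma(s)|^2}{1+|\eta|^2}\le-\frac{\tau\sigma^{\omega-1}}5\min\{1,|\eta-\Gamma(s)|^2\}.
\end{equation}
Put $H=U+A\,\one\cdot\zeta''$, and set
\begin{align*}
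H_y&=H,&a^y(s)&=(0,\ \tau\Gamma(s)-\delta\one)&&\text{for non-owners},\\
H_{y^\pm}&=-\tfrac{k-2}2H\pm kA\,\one\cdot(\zeta'+\zeta''),&a^{y^\pm}(s)&=u(s)\mp\delta\one&&\text{for the owners }y^+,y^- .
\end{align*}
Since $\one\cdot\Gamma=0$, properties (i)--(iii) and the equality in (iv) hold.

It remains to check the inequality on the cube of radius $\delta$ about $a^y(s)$. Every partial derivative of $\pm H_{y^\pm}$ is at least $1$. The point $u(s)$ is the top corner of the cube of $y^+$ and the bottom corner of the cube of $y^-$. So $H_{y^\pm}(\zeta)\le-|\zeta-u(s)|$ on these cubes.

On the cube of a non-owner we have $\zeta''\le\tau\Gamma(s)$ coordinatewise, and the partial derivatives of $H$ in $\zeta''$ are at least $1$. So
\[
H(\zeta)\le U(\zeta',\tau\Gamma(s))-|\zeta''-\tau\Gamma(s)| .
\]
Finally, $r\ge\tau\sigma^{\omega-1}\min\{1,r^2/\sigma^2\}$ for all $r\ge0$. Together with \eqref{eq:U}, this gives (iv) for all labels.
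\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:assembly}]
Let $F_y(z)=\sum_jH_{y,j}(z_j)$. By \eqref{eq:ball} and Lemma \ref{lem:block}(iv), every $z\in B(x_w^y)$ satisfies
\begin{equation}\label{eq:margin}
F_y(z)\le-c\sum_j\tau_j\sigma_j^{\omega-1}\min\{1,\ |z_j-u_j(w_j)|^2/\sigma_j^2\}.
\end{equation}
Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. With $r_j=\sigma_j/(10N_j)$, put $\phi_w(z)=\prod_j\phi(|z_j-u_j(w_j)|/r_j)$. By Lemma \ref{lem:block}(ii), these functions have disjoint supports. For a small constant $\kappa>0$ let
\[
W_y=1-\kappa F_y+\epsilon v_y\sum_w\xi_w\phi_w .
\]
Then $\sum_yW_y=k$. On $[-2,2]^D$, the H\"older norm of $W_y-1$ is at most $C\kappa+C\epsilon(\min_jr_j)^{-\omega}\le C(\kappa+c_1)$.

Define $(f_\xi)_y$ as $\log W_y$ times a fixed smooth cutoff that equals $1$ on $[-1,1]^D$ and is supported in $(-2,2)^D$. If $\kappa$ and $c_1$ are small, its H\"older norm is below any prescribed radius. Moreover $k\pi_y^{f_\xi}=W_y$ on $[-1,1]^D$.

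Let $z\in B(x_w^y)$. If $\phi_w(z)=1$, then $F_y(z)\le0$ gives $W_y(z)\ge1+\epsilon v_y\xi_w$. Otherwise $|z_j-u_j(w_j)|>r_j$ for some $j$. Then \eqref{eq:margin} gives $-\kappa F_y(z)\ge c\kappa\epsilon_0\ge2\epsilon$, provided $c_1\le c\kappa/2$. In that case $W_y(z)\ge1+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\omega<m$, then $\cC$ contains a ball of positive radius for the $m$-H\"older norm, and $\rho_-$ is unchanged when $\omega$ is replaced by $m$. By the last sentence of Lemma \ref{lem:assembly}, we may therefore assume $\omega\ge m$. Then
\[
\rho_-=\frac{kd}{\nu\omega},\qquad k-\nu\le\nu(\omega-1).
\]

\textbf{Choice of scales.} Fix an integer $T$. Let $\theta$ range over the sufficiently small negative powers of $2$, and put $N=\lfloor\theta^{-d}\rfloor$. Take one block for each pair $(y,i)\in\Y\times\{1,\dots,T\}$. Its owner is $y$ if $\nu=1$. Its owners are $y$ and $y+1$, modulo $k$, if $\nu=2$. Its scales are
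\[
\sigma_i=\theta^{\nu i},\qquad \tau_i=\theta^{\nu T+(k-\nu)(T+1-i)+1}.
\]
Thus owners and non-owners see the levels in opposite orders, as in a van der Corput digit reversal. Let $\Omega_0$ consist of all parameter vectors with entries in $\{0,1/N,\dots,(N-1)/N\}$.

The inequality $k-\nu\le\nu(\omega-1)$ gives $\tau_i\sigma_i^{\omega-1}\ge\theta^{\nu\omega(T+1)}$. So, in Lemma \ref{lem:assembly},
\[
\epsilon_0\ge\epsilon_*:=\theta^{\omega(\nu T+\nu+2d)} .
\]
We obtain an $\epsilon$-configuration with $\epsilon=c_1\epsilon_*$ and
\[
|\Omega_0|=N^{kT}\asymp\epsilon^{-\rho_T},\qquad\rho_T=\frac{kdT}{\omega(\nu T+\nu+2d)} .
\]
Since $\rho_T\to\rho_-$, we can fix $T$ with $\rho_T>\rho$.

\textbf{Guards for finite $p$.} Let $J$ be an even integer and $G=\Z_J^3$. For each label $y$, add three blocks owned by $y+1$, with scales $\sigma_0$ and $\tau_*=J^2\sigma_0^{1-\omega}\epsilon_*$. Their parameters range over $\{0,1/J,\dots,(J-1)/J\}$ and form the $y$th $G$-component. We take $b,\sigma_0,c_1$ for this enlarged family of blocks. Its size does not depend on $J$, so neither do these constants. For small $\theta$ we still have $\epsilon_0\ge\epsilon_*$.

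The label $y$ does not own its three blocks. So $\|x_w^y-x_{w'}^y\|\le C_2\tau_*$ whenever $w,w'$ lie on one $y$-line. Put $\bar x_w^y=(1-\vartheta)x_w^y$ with $\vartheta=2C_2\tau_*/\delta$. Since $\|z_{w'}\|\le\delta/2$,
\[
\|z_{w'}-\bar x_w^y\|\le(1-\vartheta)(\delta+C_2\tau_*)+\vartheta\delta/2\le\delta .
\]
Also $\|\bar x_w^y-x_w^y\|\le3C_2\tau_*$, and $\pi^{f_\xi}_y$ is $L$-Lipschitz. So the configuration is $K$-guarded with $K=CJ^2$, where $C$ is independent of $J$. Here $|G|=J^3$.

\textbf{Guards for $p=\infty$.} Let $G=\Z_2^J$, identify $G^k$ with $\{\pm1\}^{kJ}$, and append $kJ$ coordinates. For $w=(w_0,g)$ put
\[
x_w^y=(x_{w_0}^y,\tfrac32\delta g),\qquad z_w=(z_{w_0},\delta g),\qquad\bar x_w^y=(x_{w_0}^y,0).
\]
The required inclusions of sites in balls are immediate. Let $\phi^g$ be a smooth $[0,1]$-valued function of the new coordinates. Choose it equal to $1$ on the cube of radius $\delta$ about $\frac32\delta g$, with compact support in the open orthant of $g$. The proof of Lemma \ref{lem:assembly} applies to the bumps $\phi_{w_0}\phi^g$, with a smaller $c_1$. On a guard ball $F_y\le0$, and hence $W_y\ge1-\epsilon$. So $K=1$.

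In both cases $|G|/K\to\infty$ as $J\to\infty$. Fix $J$ such that
\begin{equation}\label{eq:J}
\Bigl(\frac{\rho_T}{\rho}-1\Bigr)\frac{|G|}{8kK}\ge1 .
\end{equation}
The number of coordinates is now fixed, and any $D$ at least this large will do.

\textbf{Dimension of the support.} Let $M_\theta$ be the set of all inputs and guards. Fix $y$ and the component in $G^k$. As a function of the $j$th parameter in $\Omega_0$, the input $x_w^y$ has Lipschitz constant $C\theta^{e_j}$. The exponents $e_j$ are
\[
\nu i\ \ (\text{$\nu$ times each}),\qquad \nu T+(k-\nu)i+1\ \ (\text{$k-\nu$ times each}),\qquad 1\le i\le T .
\]
For every real $t\ge0$, at most $t$ of them are at most $t$. Let $h=\theta^t$. Fixing the parameters with $e_j\le t$ determines $x_w^y$ and $\bar x_w^y$ to within $Ch$, and there are at most $N^t\le h^{-d}$ ways to do so. Hence $\cN(h,M_\theta)\le Ch^{-d}$ for all $h\le1$, uniformly in $\theta$.

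The formulas for $a^y$ show that $M_\theta$ lies within $C\theta$ of a finite set $M_0\subset\X$ independent of $\theta$. Indeed, the original blocks have $\sigma_i\le\theta$, while the added coordinates have finitely many parameter values and depend on $\theta$ only through $\tau_*=O(\theta)$. So $M=M_0\cup\bigcup_\theta M_\theta$ is compact. The sets with $\theta<h$ are jointly covered by $C$ balls of radius $h$, and at most $\log_2(1/h)$ sets remain. Thus $\cN(h,M)\le Ch^{-d}\log(2/h)$, and $\dim M\le d$.

\textbf{The rate.} Consecutive values of $\epsilon$ have a fixed ratio, so we can prescribe $\epsilon$ up to a constant factor.

If $\rho\le2$, take $\epsilon\asymp n^{-1/(2+\rho)}$. Then $n\epsilon^2\asymp\epsilon^{-\rho}=o(|\Omega|)$, and Lemma \ref{lem:stat}(i) gives $\risk_n(M)\ge cn^{-2/(2+\rho)}$, together with the last assertion of the theorem.

If $\rho>2$, take $\epsilon\asymp n^{-1/\rho}$. Then $|\Omega_0|\asymp n^{\rho_T/\rho}$. Lemma \ref{lem:stat}(ii) and \eqref{eq:J} give $\risk_n(M)\ge cn^{-1/\rho}-C/n$, which is the required bound for large $n$.
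\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
Let $N$ be a large integer. Take one block for each pair $(y,j)\in\Y\times\{1,\dots,d\}$, owned by $y$, with scales $\sigma_0$ and $\tau=N^{-kr}$. This uses $2kd$ coordinates. To an array of digits $\iota\in\{0,\dots,N-1\}^{k\times d}$ assign the parameters
\[
w_{y,j}=\sum_{i=0}^{k-1}\iota_{y+i,j}\,(2N)^{-i-1}\in[0,1],
\]
with labels taken modulo $k$. If two arrays differ at $(y,j)$, their parameters $w_{y,j}$ differ by at least $1/(4N)$. For every label $y'$, their parameters $w_{y',j}$ differ by at least $(2N)^{-k}/2$.

Apply Lemma \ref{lem:assembly} with all $N_j=4N$. Since $\omega\ge kr+2$, we have $\epsilon_0\asymp N^{-\omega}$. So there is an $\epsilon$-configuration with $\epsilon\asymp N^{-\omega}$ and $|\Omega|=N^{kd}$. For $N=\lceil Cn^{1/(2\omega+kd)}\rceil$ with $C$ large, Lemma \ref{lem:stat}(i) gives the stated bound for any compact subset of $\X$ containing the inputs.

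It remains to place the inputs of each class $y$ on a graph. In the block $(y,j)$, the first coordinate of $x_w^y$ is an affine function of $w_{y,j}$ with slope between two positive constants. Use these $d$ coordinates as the base cube. The second coordinate of each such block is a smooth function of the first, with derivatives bounded independently of $N$.

All other blocks of $x_w^y$ equal $-b\one+O(\tau)$. The base points of distinct inputs are $cN^{-k}$-separated. So these blocks can be interpolated by adding to $-b\one$ disjoint bumps of height $C\tau$ and width $cN^{-k}$. Their sum has $C^r$ norm at most $C\tau N^{kr}=C$. For large $N$ the resulting graph lies in $\X$, and we let $M_n$ be the union of the $k$ graphs.
\end{proof}

\end{document}
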